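# Calmness modulus and optimal recovery in fully perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The calmness modulus of the argmin mapping measures the error made by solving a linear program with inexact coefficients as if they were exact. This paper asks whether that error is forced by the data. We consider finite linear programs with a unique optimal solution, perturbations of all coefficients, and arbitrary rules which estimate the solution from the perturbed data and a known bound on the perturbation. First, for any norm and with no constraint qualification, we give a point-based formula for the least asymptotic error constant over nearby programs with the nominal active set. A single rule attains it at all programs. This constant is always finite, and it may be smaller than a finite calmness modulus by an arbitrary factor. Second, we characterize the programs around which the error can be linear uniformly over all active sets, and at these programs we determine which pairs of constants (nominal active set, arbitrary active set) are attainable. For the supremum norm the answer consists of three inequalities. The only one which links the two constants says that their mean is at least the calmness modulus. For this norm, $2n+1$ linear programs suffice to attain the first constant and to come within a factor two of the best uniform one.

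**Keywords** Variational analysis · Calmness modulus · Linear programming · Optimal recovery · Degeneracy

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05 · 65J20 · 41A65

## 1 Introduction

This paper studies how accurately the optimal solution of a linear program can be determined when all of its coefficients are inexact. We deal with the problem

$$
P(c,a,b):\quad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\}, \tag{1}
$$

where $x\in\mathbb R^n$ and the prime denotes transposition. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The space $\Pi$ of parameters $p=(c,a,b)$ carries the norm

$$
\|p\|:=\max\Big\{\|c\|_*,\ \max_{t\in T}\|a_t\|_*,\ \max_{t\in T}|b_t|\Big\}.
$$

Let $\mathcal S(p)$ be the optimal set of (1), and let $\mathcal U$ be the set of parameters for which it is a singleton $\{x(p)\}$. For $p\in\mathcal U$ we write $I(p)$ for the set of active indices at $x(p)$, and $\nu(p):=1+\|x(p)\|$. The sets

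$$
M_J:=\{p\in\mathcal U\mid I(p)=J\},\qquad J\subset T,
$$

are called *strata*. The nominal parameter $\bar p=(\bar c,\bar a,\bar b)$ always belongs to $\mathcal U$, and we put $\bar x:=x(\bar p)$, $I:=I(\bar p)$ and $\bar\nu:=\nu(\bar p)$.

The *calmness modulus* $\operatorname{clm}\mathcal S(\bar p,\bar x)$ is the infimum of the constants $\kappa\geq 0$ such that $\|x-\bar x\|\le\kappa\|p-\bar p\|$ for all $(p,x)\in\operatorname{gph}\mathcal S$ near $(\bar p,\bar x)$. Cánovas, Hantoute, Parra and Toledo [7, Theorems 4.1 and 4.2] proved that it is finite if and only if the Slater constraint qualification (SCQ) holds or $\bar x$ is the only feasible point. They also proved that, under the SCQ, it is at most

$$
\gamma:=\max_{D\in\mathcal K}\frac{\bar\nu}{\operatorname{inr}\{\bar a_t,\ t\in I;\ -\bar a_t,\ t\in D\}}. \tag{2}
$$

Here $\operatorname{inr}V$ is the $\|\cdot\|_*$-distance from the origin to the boundary of $\operatorname{conv}V$, and

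$$
\mathcal K:=\big\{D\subset I\ \big|\ |D|\le n,\ -\bar c\in\operatorname{cone}\{\bar a_t,\ t\in D\}\big\}
$$

is the family of Karush–Kuhn–Tucker (KKT) index sets.

The calmness modulus describes one way of using inexact data, namely solving the perturbed program. We ask whether some other way does better, and what the modulus says about all of them. A *rule* is an arbitrary mapping $\Phi:\Pi\times(0,\infty)\to\mathbb R^n$. It receives the observed data $p$ and a bound $\varepsilon$ on their error. If the true parameter is $q\in\mathcal U$, its worst error is

$$
e_\Phi(q,\varepsilon):=\sup\{\|\Phi(p,\varepsilon)-x(q)\|\mid \|p-q\|\le\varepsilon\}.
$$

We attach three constants to a rule:

$$
\kappa_\Phi(\bar p):=\limsup_{\varepsilon\downarrow0}\frac{e_\Phi(\bar p,\varepsilon)}{\varepsilon},\qquad
\alpha_\Phi(\bar p):=\limsup_{\substack{\varepsilon\downarrow0\\ M_I\ni q\to\bar p}}\frac{e_\Phi(q,\varepsilon)}{\varepsilon},\qquad
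\beta_\Phi(\bar p):=\limsup_{\substack{\varepsilon\downarrow0\\ \mathcal U\ni q\to\bar p}}\frac{e_\Phi(q,\varepsilon)}{\varepsilon}.
$$

The choice $q=\bar p$ is allowed, so that $\kappa_\Phi\le\alpha_\Phi\le\beta_\Phi$. A rule is *naive* if $\Phi(p,\varepsilon)\in\mathcal S(p)$ whenever $\mathcal S(p)\ne\emptyset$. Under the SCQ, the constant $\kappa_\Phi(\bar p)$ of a naive rule is exactly the calmness modulus.

Theorem 3.1 gives a point-based formula for $\rho(\bar p)=\min_\Phi\alpha_\Phi(\bar p)$, for any norm and with no constraint qualification. It also gives one rule which attains the minimum everywhere on $\mathcal U$. By Theorem 3.2, no rule has $\kappa_\Phi<\rho$ outside a null and meager subset of each stratum. For the supremum norm, $\rho(\bar p)$ is obtained from (2) by reflecting *all* the active rows; that is, it equals

$$
R:=\frac{\bar\nu}{\operatorname{inr}\{\pm\bar a_t,\ t\in I\}}. \tag{3}
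$$

The calmness modulus reappears when the error must also be controlled on neighboring strata. Theorem 4.1 shows that some rule has $\beta_\Phi(\bar p)<\infty$ if and only if

**(H)** the origin is not a convex combination of $n$ or fewer members of the family $(\bar c;\ \bar a_t,\ t\in I)$.

Under (H) we consider a third quantity of the same type,

$$
\lambda:=\max_{D\in\mathcal K}\frac{\bar\nu}{\operatorname{inr}\{\pm\bar a_t,\ t\in D\}}, \tag{4}
$$

so that $R\le\gamma\le\lambda$. Under (H) and for the supremum norm, Theorem 4.3 states that finite bounds $\alpha\le\beta$ on $\alpha_\Phi(\bar p)$ and $\beta_\Phi(\bar p)$ can be met together if and only if

$$
\alpha\ge R,\qquad \beta\ge\lambda,\qquad \frac{\alpha+\beta}{2}\ge\operatorname{clm}\mathcal S(\bar p,\bar x).
$$

Under the same assumptions, Theorem 4.4 computes the least $\beta_\Phi(\bar p)$ among the rules which are optimal on all strata at once.

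Later work on the moduli of (1) includes [8], where attainment of the bound (2) is characterized through the size of $\bar c$, and [3–5], on semilocal and global constants. These papers concern the feasible and optimal set mappings themselves. Regularization methods for linear programs with inexact data, with estimates of the order of their error, can be found in [17]. Our subject is the best constant, for which we know of no earlier result in this setting.

Several of our tools come from other areas. Centers of sets of consistent solutions and two-point lower bounds are standard in optimal recovery [14, 15]. The idea that restoring a degeneracy improves conditioning goes back to Kahan [12]. We identify active constraints by a threshold, as in [11], after a penalty step with a growing weight, a device used for linear programs with estimated coefficients in [18]. Theorem 3.2 is a deterministic analogue of Le Cam's theorem on superefficiency [13]. In statistics, trade-offs between the risks on two nested classes are studied in [1, 2], and the calmness modulus plays here the role of the between-class modulus of [2].

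The paper is organized as follows. Section 2 gathers notation and preliminary results. Section 3 determines the optimal constant on the strata and compares it with the calmness modulus. Section 4 deals with uniform error bounds. Section 5 gives two algorithmic applications, the second of which includes the recovery of the optimal value.

## 2 Preliminaries

For $J\subset T$, we denote by $A_J$ the matrix with rows $a_t'$, $t\in J$, and by $b_J$ the corresponding part of $b$. The nominal matrix is $\bar A_J$. The space $\mathbb R^J$ always carries the supremum norm $\|\cdot\|_\infty$. If $V\subset\mathbb R^n$ is finite and $0\in\operatorname{int}\operatorname{conv}V$, polarity gives

$$
\max\{\|h\|\mid v'h\le1,\ v\in V\}=1/\operatorname{inr}V. \tag{5}
$$

The *radius* of a nonempty bounded set $X\subset\mathbb R^n$ is $\operatorname{rad}X:=\min_x\sup_{h\in X}\|x-h\|$, and a minimizer is a *center* of $X$. For the supremum norm, we always take as center the midpoint of the smallest box containing $X$.

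We use three classical facts (see [10]).

- A family of compact convex sets in $\mathbb R^n$ has a common point if every $n+1$ of them do (Helly's theorem).
- Closed balls of a supremum norm have a common point if every two of them do. In particular, a subset of $\mathbb R^J$ of diameter $2\delta$ lies in a ball of radius $\delta$.
- The Jung constant $\mathsf j:=\sup_X 2\operatorname{rad}X/\operatorname{diam}X$ is at most $2$. It equals $1$ for the supremum norm and $\sqrt{2n/(n+1)}$ for the Euclidean norm.

For a matrix $B$ with $n$ linearly independent columns, define

$$
\begin{aligned}
r_0(B)&:=\max\{\|h\|\mid\|Bh\|_\infty\le1\},\\
r(B)&:=\max\big\{\operatorname{rad}\{h_0,\dots,h_n\}\ \big|\ \|B(h_i-h_j)\|_\infty\le2\ \text{ for all } i,j\big\}.
\end{aligned}
$$

In the language of optimal recovery, $r(B)$ is the radius of information of the system $Bh=y$ under unit errors in $y$.

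**Lemma 2.1** *(i) Every nonempty bounded $X\subset\mathbb R^n$ satisfies $\operatorname{rad}X\le\frac12r(B)\operatorname{diam}(BX)$.*

*(ii) $r_0(B)\le r(B)\le\mathsf j\,r_0(B)$.*

*(iii) The functions $r_0$ and $r$ are continuous.*

*Proof* (i) By homogeneity, any $n+1$ balls of radius $\frac12r(B)\operatorname{diam}(BX)$ centered in $X$ have a common point. Apply Helly's theorem.

(ii) For the first inequality use the sets $\{h,-h\}$. For the second, note that the sets in the definition of $r(B)$ have diameter at most $2r_0(B)$.

(iii) If the rows of $\tilde B$ are within $\delta<1/r_0(B)$ of those of $B$, then

$$
(1-\delta r_0(B))\|Bh\|_\infty\le\|\tilde Bh\|_\infty\le(1+\delta r_0(B))\|Bh\|_\infty\quad\text{for all }h. \tag{6}
$$

The claim follows by homogeneity. □

We say that $J\subset T$ is *sharp* for $(c,a)$ if

$$
\max\{c'h;\ a_t'h,\ t\in J\}>0\quad\text{for all }h\ne0.
$$

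A feasible point of (1) is its unique optimal solution if and only if its active set is sharp. By compactness of the unit sphere, sharpness persists under small changes of $(c,a)$. It also forces $A_J$ to have rank $n$, as one sees by testing $\pm h$ with $A_Jh=0$.

Consequently, a nonempty stratum $M_J$ is a smooth manifold. Its coordinates $(c,a,x,b_{T\setminus J})$ range over an open set, with $b_J=A_Jx$ and $x=(A_J'A_J)^{-1}A_J'b_J$. In particular, $x(\cdot)$ is locally Lipschitz on $M_J$. Null subsets of $M_J$ are understood in these coordinates.

The *slack* of a row $(a_t,b_t)$ at $x$ is $b_t-a_t'x$. A change of size $\varepsilon$ in the row alters the slack by at most $\varepsilon(1+\|x\|)$. Conversely, take $u$ with $\|u\|_*=1$ and $u'x=\|x\|$. Then the *row correction*

$$
(a_t,b_t)\ \longmapsto\ (a_t,b_t)+\frac{\delta}{1+\|x\|}\,(-u,1) \tag{7}
$$

adds $\delta$ to the slack at $x$ and has size $|\delta|/(1+\|x\|)$. This well-known device underlies the factor $1+\|\bar x\|$ in [7, 9]. We use it to build programs with prescribed solutions.

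**Lemma 2.2** *Let $y\in\mathbb R^I$, $h\in\mathbb R^n$ and $s\in\mathbb R^I_+$, and assume that $J:=\{t\in I\mid s_t=0\}$ is sharp for $(\bar c,\bar a)$. Let $p^\varepsilon$ be obtained from $\bar p$ by adding $\varepsilon y$ to $\bar b_I$. Then for small $\varepsilon>0$ there is $q^\varepsilon\in M_J$, with objective vector $\bar c$, such that*

$$
x(q^\varepsilon)=\bar x+\varepsilon h\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\frac{\|q^\varepsilon-p^\varepsilon\|}{\varepsilon}=\frac{\|\bar A_Ih+s-y\|_\infty}{\bar\nu}.
$$

*Proof* For $t\in I$, row $t$ of $p^\varepsilon$ has slack $\varepsilon(y_t-\bar a_t'h)$ at $\bar x+\varepsilon h$. Change this slack to $\varepsilon s_t$ by (7). For small $\varepsilon$ the rows outside $I$ have positive slack, and $J$ remains sharp. □

**Lemma 2.3** *For $p$ near $\bar p$, the set $\mathcal S(p)$ is empty or a polytope, and each of its vertices equals $x(q)$ for parameters $q\in\mathcal U$ arbitrarily close to $p$. Consequently,*

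$$
\operatorname{clm}\mathcal S(\bar p,\bar x)\le\limsup_{\mathcal U\setminus\{\bar p\}\ni q\to\bar p}\frac{\|x(q)-\bar x\|}{\|q-\bar p\|}. \tag{8}
$$

*Proof* Since $I$ remains sharp, $\mathcal S(p)$ has no nonzero recession direction. A vertex of $\mathcal S(p)$, with active set $J$, is a vertex of the feasible set. It becomes the unique solution when $c$ is replaced by $c-\delta\sum_{t\in J}a_t$, for any $\delta>0$. Finally, $\|\cdot-\bar x\|$ attains its maximum over $\mathcal S(p)$ at a vertex. □

**Proposition 2.1** *(i) Every naive rule satisfies $\kappa_\Phi(\bar p)\ge\operatorname{clm}\mathcal S(\bar p,\bar x)$, with equality under the SCQ.*

*(ii) Every rule satisfies $\kappa_\Phi(\bar p)+\beta_\Phi(\bar p)\ge2\operatorname{clm}\mathcal S(\bar p,\bar x)$.*

*Proof* (i) For $q\in\mathcal U\setminus\{\bar p\}$, a naive rule has $e_\Phi(\bar p,\|q-\bar p\|)\ge\|x(q)-\bar x\|$, so (8) gives the inequality. Under the SCQ, and since $\mathcal S(\bar p)$ is bounded, [16, Theorem 1] ensures that $\mathcal S(p)$ is nonempty for $p$ near $\bar p$ and lies within $O(\|p-\bar p\|)$ of $\bar x$. The opposite inequality then follows from the definition of the modulus.

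(ii) Evaluating $\Phi$ at the midpoint of two distinct parameters $q,\tilde q\in\mathcal U$ gives

$$
\|x(q)-x(\tilde q)\|\le e_\Phi(q,\varepsilon)+e_\Phi(\tilde q,\varepsilon),\qquad\varepsilon=\tfrac12\|q-\tilde q\|. \tag{9}
$$

Take $\tilde q=\bar p$ and use (8). □

## 3 Recovery modulus versus calmness modulus

We define the *recovery modulus* at $\bar p$ by

$$
\rho(\bar p):=(1+\|\bar x\|)\,r(\bar A_I).
$$

It is finite, and it involves only $\bar x$ and the active rows. By Lemma 2.1 and (5), it is continuous on each stratum and satisfies

$$
R\le\rho(\bar p)\le\mathsf j\,R. \tag{10}
$$

In particular, $\rho(\bar p)=R$ for the supremum norm.

Consider the following rule $\Phi^*$, with input $p=(c,a,b)$ and $\varepsilon>0$.

- *Step 1.* Find a minimizer $\tilde x$ of $f(x):=c'x+\varepsilon^{-1/2}\max_{t\in T}[a_t'x-b_t]_+$. If there is none, return $0$.
- *Step 2.* Put $\tilde I:=\{t\in T\mid b_t-a_t'\tilde x\le\varepsilon^{1/4}\}$ and
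$$
Q:=\big\{x\ \big|\ |a_t'x-b_t|\le\varepsilon(1+\|\tilde x\|+\varepsilon^{1/4}),\ t\in\tilde I\big\}.
$$
- *Step 3.* If $Q$ is nonempty and bounded, return a center of $Q$. Otherwise return $\tilde x$.

The first lemma shows that the active set is identified, even when the observed program is infeasible.

**Lemma 3.1** *There is $C>0$ with the following property. Let $q\in\mathcal U$ be close enough to $\bar p$, with $I(q)$ sharp for $(\bar c,\bar a)$. Let $\varepsilon$ be small enough (independently of $q$), and let $\|p-q\|\le\varepsilon$. Then $f$ has minimizers, and each of them satisfies*

$$
\|\tilde x-x(q)\|\le C\nu(q)\sqrt\varepsilon.
$$

*If moreover $q\in M_I$, then $\tilde I=I$.*

*Proof* Let $J$ be sharp for $(\bar c,\bar a)$. The open sets $\{h\mid\bar c'h+w\max_{t\in J}[\bar a_t'h]_+>0\}$ increase with $w$ and cover the unit sphere. By compactness there are $w_0,\sigma>0$ such that

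$$
c'h+w\max_{t\in J}[a_t'h]_+\ge\sigma\|h\|
$$

for all $h$, all $w\ge w_0$ and all $(c,a)$ near $(\bar c,\bar a)$. As there are finitely many sets $J$, the constants can be chosen independently of $J$.

Now take $J=I(q)$. The rows of $p$ satisfy $a_t'x(q)-b_t\le\varepsilon\nu(q)$ for all $t$, and $|a_t'x(q)-b_t|\le\varepsilon\nu(q)$ for $t\in J$. Hence, when $\varepsilon^{-1/2}\ge w_0$,

$$
f(x(q))\le c'x(q)+\sqrt\varepsilon\,\nu(q),\qquad f(x(q)+h)\ge c'x(q)+\sigma\|h\|-\sqrt\varepsilon\,\nu(q).
$$

This proves the first assertion with $C=2/\sigma$.

If $q\in M_I$, then $x(q)$ is close to $\bar x$. The slacks of $p$ at $\tilde x$ are therefore $O(\sqrt\varepsilon)$ for $t\in I$, and they are bounded below by a positive constant for $t\notin I$. Thus $\tilde I=I$. □

The second lemma shows that, at every small scale, each rule makes a large error on a whole ball of the stratum.

**Lemma 3.2** *Let $0<\kappa<\rho(\bar p)$. There are $\eta,C>0$ such that, for every rule $\Phi$ and every small $\varepsilon$, some $\hat q\in M_I$ with $\|\hat q-\bar p\|\le C\varepsilon$ satisfies*

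$$
e_\Phi(q,\varepsilon)>\kappa\varepsilon\quad\text{for all }q\in M_I\text{ with }\|q-\hat q\|<\eta\varepsilon.
$$

*Proof* Choose $h_0,\dots,h_n$ with $\operatorname{rad}\{h_0,\dots,h_n\}>\kappa$ and $\|\bar A_I(h_i-h_j)\|_\infty<2\bar\nu$ for all $i,j$. There is $y\in\mathbb R^I$ with $\|\bar A_Ih_i-y\|_\infty<\bar\nu$ for all $i$. Let $L$ be a Lipschitz constant of $x(\cdot)$ on $M_I$ near $\bar p$, and take $\eta>0$ such that

$$
\max_i\|\bar A_Ih_i-y\|_\infty<(1-\eta)\bar\nu,\qquad\kappa+L\eta<\operatorname{rad}\{h_0,\dots,h_n\}.
$$

Lemma 2.2 with $s=0$ gives, for small $\varepsilon$, parameters $q_i^\varepsilon\in M_I$ with $x(q_i^\varepsilon)=\bar x+\varepsilon h_i$ and $\|q_i^\varepsilon-p^\varepsilon\|\le(1-\eta)\varepsilon$. They lie within $(1+\|y\|_\infty)\varepsilon$ of $\bar p$.

Suppose that none of them can serve as $\hat q$. Then for each $i$ there is $q_i\in M_I$ with $\|q_i-q_i^\varepsilon\|<\eta\varepsilon$ and $e_\Phi(q_i,\varepsilon)\le\kappa\varepsilon$. Since $\|q_i-p^\varepsilon\|\le\varepsilon$, the point $\Phi(p^\varepsilon,\varepsilon)$ is within $(\kappa+L\eta)\varepsilon$ of every $\bar x+\varepsilon h_i$. This contradicts the choice of $\eta$. □

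**Theorem 3.1** *For any norm on $\mathbb R^n$ and every $\bar p\in\mathcal U$,*

$$
\min_\Phi\alpha_\Phi(\bar p)=\alpha_{\Phi^*}(\bar p)=\rho(\bar p).
$$

*Proof* Lemma 3.2 gives $\alpha_\Phi(\bar p)\ge\rho(\bar p)$ for every rule.

Let $q\in M_I$ be near $\bar p$, let $\varepsilon$ be small, and let $\|p-q\|\le\varepsilon$. By Lemma 3.1, $\tilde I=I$ and $\|\tilde x-x(q)\|\le\varepsilon^{1/4}$. Hence $x(q)\in Q$. The set $Q$ is bounded because $A_I$ has rank $n$. Lemma 2.1(i) yields

$$
\|\Phi^*(p,\varepsilon)-x(q)\|\le\operatorname{rad}Q\le\varepsilon\big(\nu(q)+2\varepsilon^{1/4}\big)\,r(A_I).
$$

By the continuity of $r$, we conclude that $\alpha_{\Phi^*}(\bar p)\le\rho(\bar p)$. □

We call a rule *efficient* if $\alpha_\Phi=\rho$ on the whole of $\mathcal U$. The pointwise constant $\kappa_\Phi$ has no positive lower bound at a given program, as the constant rule $\Phi\equiv\bar x$ shows. The next theorem says that such gains are exceptional.

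**Theorem 3.2** *For any norm, any rule $\Phi$ and any $J\subset T$, the set $\{q\in M_J\mid\kappa_\Phi(q)<\rho(q)\}$ is null and meager in $M_J$.*

*Proof* The set is covered by the countably many sets

$$
E=\{q\in M_J\mid\rho(q)>\kappa,\ \ e_\Phi(q,\varepsilon)\le\kappa\varepsilon\ \text{ for all }\varepsilon\le1/k\},
$$

with $\kappa>0$ rational and $k\in\mathbb N$. Fix one of them, and apply Lemma 3.2 at a point $\bar p\in E$. For every small $\varepsilon$, a relatively open ball of radius $\eta\varepsilon$, centered within $C\varepsilon$ of $\bar p$, misses $E$ and hence its closure in $M_J$. The coordinates of $M_J$ are locally bi-Lipschitz, so the same holds in coordinates, with other constants.

Thus no point of $E$ is an interior point or a density point of $\operatorname{cl}E$. The first fact shows that $E$ is nowhere dense. The second, together with Lebesgue's density theorem for $\operatorname{cl}E$, shows that $E$ is null. □

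**Remark 3.1** Suppose that $\operatorname{conv}\{\pm\bar a_t,\ t\in I\}=\operatorname{conv}\{\pm\bar a_t,\ t\in D\}$ for some $D\subset I$ with $|D|=n$. Then $\rho(\bar p)=R$ for any norm. Indeed, each set in the definition of $r(\bar A_I)$ lies in a translate of $\{h\mid\|\bar A_Dh\|_\infty\le1\}$, whose radius is $r_0(\bar A_D)=r_0(\bar A_I)$. In particular, $\rho(\bar p)=R=\gamma=\lambda$ when $|I|=n$, so the differences between these constants are due to degeneracy.

**Example 3.1** Remark 3.1 applies to the following programs of [7], all posed in the Euclidean plane. Their calmness moduli come from [7], using Remark 4.2 there for the first row and Theorem 4.1 there for the last.

| Program in [7] | $\operatorname{clm}\mathcal S(\bar p,\bar x)$ | $\rho(\bar p)$ |
|---|---|---|
| Example 3.1 | $\sqrt5$ | $1$ |
| Example 4.2 | $5+\sqrt5\approx7.24$ | $\sqrt{10}(1+\sqrt5)/4\approx2.56$ |
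| Example 4.4 | $\sqrt5$ | $\sqrt2$ |
| Example 4.4 without its last constraint | $+\infty$ | $\sqrt2$ |

**Example 3.2** The upper bound in (10) may be attained with $\mathsf j>1$. In the Euclidean plane, let $\bar a_1,\bar a_2,\bar a_3$ be unit vectors with sum zero, let $\bar b=0$, and let $\bar c$ be arbitrary. Then $\bar x=0$ and $R=2/\sqrt3$. The triangle $\{h\mid\bar a_t'h\le2/3,\ t=1,2,3\}$ has width $2$ in each direction $\bar a_t$, and its radius is $4/3$. Hence $\rho(\bar p)=4/3=\mathsf jR$.

**Example 3.3** A finite calmness modulus may exceed $\rho$ by an arbitrary factor. For $0<\eta\le1$ consider, in $\mathbb R^2$ with the supremum norm,

$$
\text{minimize } x_1+\tfrac\eta2x_2\quad\text{subject to}\quad-x_1\le0,\quad-x_1-\eta x_2\le0,\quad-x_2\le0.
$$

Here $\bar x=0$, $\mathcal K=\{\{1,2\},\{1,3\}\}$, and both (H) and the SCQ hold. Formula (5) gives $\rho(\bar p)=R=1$ and $\gamma=\lambda=2/\eta$. The last value is attained for $D=\{1,2\}$ at $h=(-1,2/\eta)'$. By [7, Remark 4.2], $\operatorname{clm}\mathcal S(\bar p,\bar x)=2/\eta$.

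## 4 Recovery under uniform error bounds

An efficient rule treats nearly degenerate data as if they came from a degenerate program. This may increase the error at programs which are only close to being degenerate. In this section we measure that effect through $\beta_\Phi$.

**Remark 4.1** Condition (H) holds whenever every $n$ members of the family $(\bar c;\ \bar a_t,\ t\in I)$ are linearly independent. Hence it holds on an open dense subset of full measure of every stratum. Together with the SCQ it is equivalent to the Nürnberger condition of [7, Sect. 3]. In that case $\lambda/\bar\nu$ is the Lipschitz modulus of the argmin mapping under perturbations of $c$ and $b$ alone [6]. Condition (H) does not imply the SCQ, as Example 3.2 with a generic $\bar c$ shows.

The next three lemmas reduce the programs near $\bar p$ to a family in which only the right-hand side varies. The first is a variant of [7, Lemma 4.1].

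**Lemma 4.1** *Assume (H).*

*(i) Every $D\in\mathcal K$ has $n$ elements and is sharp for $(\bar c,\bar a)$, and $\bar A_D$ is nonsingular.*

*(ii) Every $q$ near $\bar p$ with $\mathcal S(q)\ne\emptyset$ belongs to $\mathcal U$ and satisfies $D\subset I(q)\subset I$ for some $D\in\mathcal K$. Moreover, $x(q)\to\bar x$ as $q\to\bar p$ in $\mathcal U$.*

*Proof* (i) By Carathéodory's theorem, $-\bar c$ is a positive combination of linearly independent vectors $\bar a_t$ with $t\in D$. By (H), there are $n$ of them. If $h\ne0$ and $\bar A_Dh\le0$, it follows that $\bar c'h>0$.

(ii) Let $q^k=(c^k,a^k,b^k)\to\bar p$ and $x^k\in\mathcal S(q^k)$. We first show that $x^k\to\bar x$. Feasibility gives $(a_t^k)'(x^k-\bar x)\le o(1)$ for $t\in I$. By (H) and Carathéodory's theorem in a supporting hyperplane, the origin is not on the boundary of $\operatorname{conv}\{\bar a_t,\ t\in I\}$.

If the origin is in the interior, then $\max_{t\in I}(a_t^k)'h\ge\sigma\|h\|$ for some $\sigma>0$, all $h$ and all large $k$. Hence $x^k\to\bar x$. If the origin is outside, then $\bar x$ is a limit of strictly feasible points of the nominal program, and so $(c^k)'(x^k-\bar x)\le o(1)$. Sharpness of $I$ again gives $x^k\to\bar x$.

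Thus the active set at $x^k$ is eventually contained in $I$. By the KKT conditions it contains a set $D$ with $|D|\le n$ and $0\in\operatorname{conv}\{c^k;\ a_t^k,\ t\in D\}$. If the same $D$ occurs for infinitely many $k$, then $0\in\operatorname{conv}\{\bar c;\ \bar a_t,\ t\in D\}$. By (H) the weight of $\bar c$ is positive, so $D\in\mathcal K$. By (i), this set is sharp for $(c^k,a^k)$ when $k$ is large, and therefore $q^k\in\mathcal U$. □

Under (H), consider the subspace $Z_0:=\bar A_I\mathbb R^n$ and the convex cone $Z:=Z_0+\mathbb R^I_+$. For $z\in Z$, the program

$$
\text{minimize }\bar c'h\quad\text{subject to }\bar A_Ih\le z
$$

is feasible and dual feasible. A feasible point is optimal exactly when its active set contains a member of $\mathcal K$. By Lemma 4.1(i) the solution is unique, and we denote it by $\xi(z)$. The mapping $\xi$ is positively homogeneous, $\xi(0)=0$, and $\xi(z+\bar A_Ih)=\xi(z)+h$.

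**Lemma 4.2** *Assume (H). The supremum of $\|\xi(z)-\xi(\tilde z)\|$ under the restriction $\|z-\tilde z\|_\infty\le\bar\nu$ equals $R$ over $Z_0\times Z_0$, equals $\gamma$ over $Z\times Z_0$, and equals $\lambda$ over $Z\times Z$.*

*Proof* The first value follows from $\xi(\bar A_Ih)=h$ and (5).

For the second we may translate so that $\tilde z=0$. We have

$$
\{\xi(z)\mid z\in Z,\ \|z\|_\infty\le1\}=\bigcup_{D\in\mathcal K}\{h\mid\bar a_t'h\le1,\ t\in I;\ \ -\bar a_t'h\le1,\ t\in D\}.
$$

The inclusion "$\subset$" holds because some $D\in\mathcal K$ is active at $\xi(z)$. For the converse, take $z_t=\bar a_t'h$ on $D$ and $z_t=1$ elsewhere. Now apply (5).

For the third, note that $\xi(z)=\bar A_D^{-1}z_D$ on the closed convex cone $\{z\mid\bar A_I\bar A_D^{-1}z_D\le z\}$, for each $D\in\mathcal K$. These cones cover the convex set $Z$. Subdividing segments, we see that $\xi$ is Lipschitz with constant $\max_{D\in\mathcal K}r_0(\bar A_D)=\lambda/\bar\nu$. This constant is attained, because $z_D$ and $\tilde z_D$ can be prescribed freely within the cone of $D$ by taking $z_t=\tilde z_t$ large for $t\notin D$. □

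For $q=(c,a,b)\in\mathcal U$ define

$$
z(q):=\bar A_I(x(q)-\bar x)+\big(b_I-A_Ix(q)\big)\in Z.
$$

Observe that $z(q)\in Z_0$ when $q\in M_I$.

**Lemma 4.3** *Assume (H) and let $\theta>1$. For all $q,\tilde q\in\mathcal U$ near $\bar p$,*

$$
x(q)=\bar x+\xi(z(q)),\qquad\|z(q)-z(\tilde q)\|_\infty\le\theta\bar\nu\|q-\tilde q\|, \tag{11}
$$

*and*

$$
\|x(q)-x(\tilde q)\|\le\theta\lambda\|q-\tilde q\|. \tag{12}
$$

*If $\tilde q\in M_I$, then (12) holds with $\gamma$ in place of $\lambda$. Moreover, $\operatorname{clm}\mathcal S(\bar p,\bar x)=\gamma$.*

*Proof* The point $x(q)-\bar x$ satisfies $\bar A_Ih\le z(q)$, and by Lemma 4.1 its active set contains a member of $\mathcal K$. This gives the equality in (11). Writing $\tilde q=(\tilde c,\tilde a,\tilde b)$, we have

$$
z(q)-z(\tilde q)=(b_I-\tilde b_I)-(A_I-\tilde A_I)x(q)+(\bar A_I-\tilde A_I)(x(q)-x(\tilde q)).
$$

By Lemma 4.2,

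$$
\|z(q)-z(\tilde q)\|_\infty\le\nu(q)\|q-\tilde q\|+\frac\lambda{\bar\nu}\|\tilde q-\bar p\|\,\|z(q)-z(\tilde q)\|_\infty.
$$

Since $\nu(q)\to\bar\nu$, the inequality in (11) follows. Lemma 4.2 then gives (12) and its version with $\gamma$.

That version and (8) show that $\operatorname{clm}\mathcal S(\bar p,\bar x)\le\gamma$. For the opposite inequality, take $z\in Z$ with $\|z\|_\infty\le\bar\nu$ and $\|\xi(z)\|=\gamma$. Apply Lemma 2.2 with $y=0$, $h=\xi(z)$ and $s=z-\bar A_Ih$. □

For the attainment of the bound (2) under the SCQ, compare [8].

**Theorem 4.1** *For any norm and any $\bar p\in\mathcal U$, there is a rule with $\beta_\Phi(\bar p)<\infty$ if and only if (H) holds.*

*Proof* Under (H), let the rule return $x(q)$ for some $q\in\mathcal U$ with $\|q-p\|\le\varepsilon$, whenever there is one. By (12), $\beta_\Phi(\bar p)\le2\lambda$.

Conversely, let $\beta_\Phi(\bar p)<\infty$. By (9), $x(\cdot)$ is Lipschitz on $\mathcal U\cap V$ for some open neighborhood $V$ of $\bar p$. After shrinking $V$, Lemma 2.3 shows that no optimal set $\mathcal S(p)$ with $p\in V$ has two vertices. So every solvable program in $V$ belongs to $\mathcal U$.

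Suppose that (H) fails. Then $\mu_0\bar c+\sum_{t\in E}\mu_t\bar a_t=0$ for some $E\subset I$ and convex weights, at most $n$ of which are positive, with $\mu_t>0$ on $E$. The vectors $\bar a_t$, $t\in E$, span a proper subspace: either $\mu_0>0$ and $|E|<n$, or $\mu_0=0$ and they are at most $n$ linearly dependent vectors.

Increase $\bar b_t$ slightly for all $t\notin E$, obtaining $\hat p\in V$. Take a small $d\ne0$ orthogonal to that subspace. Both $\bar x$ and $\bar x+d$ are feasible for $\hat p$, with the rows of $E$ active. If $\mu_0>0$, both are optimal, a contradiction.

If $\mu_0=0$, we perturb a single row, following Robinson [16]. Fix $t_0\in E$ and $x\in\{\bar x,\bar x+d\}$, and replace row $t_0$ of $\hat p$ by $(\bar a_{t_0}-\delta\bar c,\ \bar b_{t_0}-\delta\bar c'x)$ with $\delta>0$. The slacks at $x$ do not change, and the new rows satisfy $\sum_{t\in E}\mu_ta_t=-\delta\mu_{t_0}\bar c$. Hence $x$ is optimal. Thus $\bar x$ and $\bar x+d$ solve programs arbitrarily close to $\hat p$, which contradicts the Lipschitz property. □

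Given $0\le\alpha\le\beta<\infty$, we call the pair $(\alpha,\beta)$ *attainable* at $\bar p$ if some rule satisfies $\alpha_\Phi(\bar p)\le\alpha$ and $\beta_\Phi(\bar p)\le\beta$. The following criterion involves only the nominal data.

**Theorem 4.2** *Assume (H), let the norm be arbitrary, and let $0\le\alpha\le\beta<\infty$. Put $\omega(z):=\alpha$ for $z\in Z_0$ and $\omega(z):=\beta$ for $z\in Z\setminus Z_0$. The following statements are equivalent:*

*(i) $(\alpha,\beta)$ is attainable at $\bar p$;*

*(ii) for all $z_0,\dots,z_n\in Z$ with $\max_{i,j}\|z_i-z_j\|_\infty\le2\bar\nu$, there is $h\in\mathbb R^n$ such that $\|h-\xi(z_i)\|\le\omega(z_i)$ for all $i$.*

*Proof* (i) ⇒ (ii). Let $\Phi$ attain the pair, and fix $\theta>1$. Choose $y$ with $\|z_i-y\|_\infty\le\bar\nu$ for all $i$. Apply Lemma 2.2 to $h_i=\xi(z_i)$ and $s_i=z_i-\bar A_Ih_i$. The zero set of $s_i$ is sharp by Lemma 4.1(i), and $s_i=0$ when $z_i\in Z_0$.

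For small $\varepsilon$ we obtain $q_i^\varepsilon\in\mathcal U$ with $x(q_i^\varepsilon)=\bar x+\varepsilon h_i$ and $\|q_i^\varepsilon-p^\varepsilon\|\le\theta\varepsilon$. Moreover, $q_i^\varepsilon\in M_I$ when $z_i\in Z_0$. Hence $h^\varepsilon:=(\Phi(p^\varepsilon,\theta\varepsilon)-\bar x)/\varepsilon$ satisfies

$$
\limsup_{\varepsilon\downarrow0}\|h^\varepsilon-h_i\|\le\theta\,\omega(z_i),\qquad i=0,\dots,n.
$$

Take a cluster point as $\varepsilon\downarrow0$, and then as $\theta\downarrow1$.

(ii) ⇒ (i). Put $\omega_q:=\alpha$ for $q\in M_I$ and $\omega_q:=\beta$ for $q\in\mathcal U\setminus M_I$, so that $\omega(z(q))\le\omega_q$. Let $\Phi(p,\varepsilon)$ be a minimizer of

$$
g(x):=\sup\{\|x-x(q)\|-\varepsilon\omega_q\mid q\in\mathcal U,\ \|q-p\|\le\varepsilon\}
$$

when the points $x(q)$ involved form a nonempty bounded set. Otherwise put $\Phi(p,\varepsilon):=0$.

Fix $\theta>1$. Let $p$ be near $\bar p$ and $\varepsilon$ small, and let $q_0,\dots,q_n\in\mathcal U$ lie within $\varepsilon$ of $p$. By (11), statement (ii) applies to the vectors $z(q_i)/(\theta\varepsilon)$. It shows that the balls with centers $x(q_i)$ and radii $\theta\varepsilon\omega_{q_i}$ have a common point. By Helly's theorem, the balls associated with all $q\in\mathcal U$ within $\varepsilon$ of $p$ have a common point. Hence $\min g\le(\theta-1)\beta\varepsilon$.

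It follows that $e_\Phi(q,\varepsilon)\le\varepsilon(\omega_q+(\theta-1)\beta)$ for $q\in\mathcal U$ near $\bar p$ and small $\varepsilon$. Since $\Phi$ does not depend on $\theta$, this proves (i). □

**Theorem 4.3** *Assume (H) and let $0\le\alpha\le\beta<\infty$. If $(\alpha,\beta)$ is attainable at $\bar p$, then*

$$
\alpha\ge\rho(\bar p),\qquad\beta\ge\lambda,\qquad\alpha+\beta\ge2\operatorname{clm}\mathcal S(\bar p,\bar x). \tag{13}
$$

*For the supremum norm, these three inequalities are also sufficient.*

*Proof* The balls in Theorem 4.2(ii) always meet in pairs if and only if

$$
\|\xi(z)-\xi(\tilde z)\|\le\omega(z)+\omega(\tilde z)\quad\text{for all }z,\tilde z\in Z\text{ with }\|z-\tilde z\|_\infty\le2\bar\nu.
$$

By Lemma 4.2, and because $\alpha\le\beta$, this is equivalent to $R\le\alpha$, $2\gamma\le\alpha+\beta$ and $\lambda\le\beta$. Necessity now follows from Theorem 3.1 and Lemma 4.3. For the supremum norm we have $\rho(\bar p)=R$, and balls which meet in pairs have a common point. □

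**Corollary 4.1** *Assume (H) and the SCQ, and use the supremum norm. Every naive rule has $\alpha_\Phi(\bar p)=\gamma$ and $\beta_\Phi(\bar p)=\lambda$. Among all rules with $\beta_\Phi(\bar p)=\lambda$, the least value of $\alpha_\Phi(\bar p)$ is $\max\{R,2\gamma-\lambda\}$. Hence the constant $\alpha_\Phi(\bar p)$ of a naive rule can be lowered without raising $\beta_\Phi(\bar p)$ if and only if $R<\gamma<\lambda$.*

*Proof* All programs near $\bar p$ are solvable by [16, Theorem 1], so they belong to $\mathcal U$ by Lemma 4.1. For a naive rule, Lemma 4.3 gives $\alpha_\Phi(\bar p)\le\gamma$ and $\beta_\Phi(\bar p)\le\lambda$. Equality follows from Proposition 2.1(i) and (13). The remaining assertions follow from Theorem 4.3. □

The rule in Theorem 4.2 is adapted to one stratum. We now ask for optimality on all strata at once. Under (H), let $\mathcal J$ be the family of subsets of $I$ which contain a member of $\mathcal K$. For $J\in\mathcal J$ put

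$$
R_J:=\frac{\bar\nu}{\operatorname{inr}\{\pm\bar a_t,\ t\in J\}},\qquad
\gamma_J:=\max_{D\in\mathcal K,\ D\subset J}\frac{\bar\nu}{\operatorname{inr}\{\bar a_t,\ t\in J;\ -\bar a_t,\ t\in D\}}.
$$

**Theorem 4.4** *For the supremum norm there is an efficient rule $\Phi^\sharp$ such that, at every $\bar p\in\mathcal U$ satisfying (H),*

$$
\min_{\Phi\ \mathrm{efficient}}\beta_\Phi(\bar p)=\beta_{\Phi^\sharp}(\bar p)=\max_{J\in\mathcal J}\,(2\gamma_J-R_J). \tag{14}
$$

*This number lies between $\lambda$ and $2\lambda-R$.*

*Proof* Denote the maximum in (14) by $\beta^\sharp$. We have $\gamma_D=R_D$ for $D\in\mathcal K$, and $R\le R_J\le\gamma_J\le\lambda$ for $J\in\mathcal J$. This gives $\lambda\le\beta^\sharp\le2\lambda-R$.

*Lower bound.* Let $\Phi$ be efficient and $J\in\mathcal J$. Add $\delta>0$ to $\bar b_t$ for all $t\notin J$. The resulting parameter $p_\delta$ belongs to $M_J$, has solution $\bar x$, and satisfies (H). Its recovery modulus is $R_J$, and its calmness modulus is $\gamma_J$ by Lemma 4.3. Proposition 2.1(ii) gives $\beta_\Phi(p_\delta)\ge2\gamma_J-R_J$. By its definition, $\beta_\Phi$ is upper semicontinuous on $\mathcal U$. Letting $\delta\downarrow0$, we obtain $\beta_\Phi(\bar p)\ge\beta^\sharp$.

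*Construction.* Call $q\in\mathcal U$ *$\varepsilon$-separated* if all its nonzero slacks at $x(q)$ are at least $\sqrt\varepsilon$. Given $(p,\varepsilon)$, let $G$ be the set of points $x$ such that

$$
\|x-x(q)\|\le\max\{e_{\Phi^*}(q,\varepsilon),\ \varepsilon\rho(q)\} \tag{15}
$$

for every $\varepsilon$-separated $q$ with $\|q-p\|\le\varepsilon$. This is a product of closed, possibly unbounded, intervals, and it contains $\Phi^*(p,\varepsilon)$.

Let $\hat x$ be the center of $\{x(q)\mid q\in\mathcal U,\ \|q-p\|\le\varepsilon\}$ if this set is nonempty and bounded, and let $\hat x=0$ otherwise. Define $\Phi^\sharp(p,\varepsilon)$ as the coordinatewise projection of $\hat x$ onto $G$.

For any $\bar p\in\mathcal U$, all $q\in M_I$ near $\bar p$ are $\varepsilon$-separated when $\varepsilon$ is small. By (15), Theorem 3.1 and the continuity of $\rho$ on $M_I$, the rule $\Phi^\sharp$ is efficient.

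*Upper bound.* Let $\bar p$ satisfy (H) and fix $\theta>1$. Let $\tilde q\in\mathcal U$ be near $\bar p$, let $\varepsilon$ be small, and let $\|p-\tilde q\|\le\varepsilon$. By (12), $\|\hat x-x(\tilde q)\|\le\theta\lambda\varepsilon$.

The $i$th coordinate of $\Phi^\sharp(p,\varepsilon)$ is at most the larger of $\hat x_i$ and the left endpoint of the $i$th interval of $G$. That endpoint is at most $\sup_q(x_i(q)-\varepsilon\rho(q))$, where $q$ ranges over the parameters in (15). Together with the symmetric lower estimate, this gives

$$
\|\Phi^\sharp(p,\varepsilon)-x(\tilde q)\|\le\max\Big\{\theta\lambda\varepsilon,\ \sup_q\big(\|x(\tilde q)-x(q)\|-\varepsilon\rho(q)\big)\Big\}. \tag{16}
$$

Fix such a $q$, and put $J:=I(q)$ and $h:=x(\tilde q)-x(q)$. By Lemma 4.1, $J\in\mathcal J$. By (12), the slacks of $q$ and $\tilde q$ at their solutions differ by $O(\varepsilon)$. As $q$ is $\varepsilon$-separated, it follows that $I(\tilde q)\subset J$. Choose $D\in\mathcal K$ with $D\subset I(\tilde q)$.

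For $t\in J$, the number $z_t(\tilde q)-z_t(q)$ is the sum of $\bar a_t'h$ and the slack of row $t$ of $\tilde q$ at $x(\tilde q)$. Hence (11) gives

$$
\bar a_t'h\le2\theta\bar\nu\varepsilon\quad(t\in J),\qquad-\bar a_t'h\le2\theta\bar\nu\varepsilon\quad(t\in D).
$$

By (5), $\|h\|\le2\theta\gamma_J\varepsilon$. Finally, $\rho(q)\to R_J$ as $q\to\bar p$ in $M_J$, by Lemmas 2.1 and 4.1. Substituting in (16) and letting $\theta\downarrow1$, we get $\beta_{\Phi^\sharp}(\bar p)\le\beta^\sharp$. □

**Example 4.1** In Example 3.3, the attainable pairs are those with $1\le\alpha\le\beta$ and $\alpha+\beta\ge4/\eta$. The naive pair $(2/\eta,2/\eta)$ cannot be improved in one component without an equal loss in the other. Every efficient rule has

$$
\beta_\Phi(\bar p)\ge4/\eta-1=(2-\eta/2)\lambda.
$$

**Example 4.2** Consider the program of [7, Example 3.1], now with the supremum norm. Its data are $\bar c=(1,\frac13)'$, $\bar b=0$, and the rows $(-1,0)$, $(-1,-\frac12)$, $(-1,-1)$, $(-1,1)$. Both (H) and the SCQ hold, and (5) gives the following values. Index sets are written without braces.

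| $J$ | 12 | 13 | 24 | 34 | 123 | 124 | 134 | 234 | 1234 |
|---|---|---|---|---|---|---|---|---|---|
| $R_J$ | 4 | 2 | 4/3 | 1 | 2 | 4/3 | 1 | 1 | 1 |
| $\gamma_J$ | 4 | 2 | 4/3 | 1 | 4 | 4 | 2 | 4/3 | 2 |

Thus $R=1<\gamma=2<\lambda=4$. Naive rules give the pair $(2,4)$, whereas $(1,4)$ is attainable. So optimality on the nominal stratum costs nothing in the uniform constant. Optimality on all strata raises the best uniform constant from $4$ to $20/3$, because of the stratum with $J=\{1,2,4\}$.

## 5 Applications: recovery modulus and algorithms

The rules in Theorems 4.2 and 4.4 involve all the programs consistent with the data, and we make no claim about their computational cost. This section deals with rules which only require solving linear programs.

### 5.1 An efficient rule with a nearly optimal uniform constant

For the supremum norm, Step 1 of $\Phi^*$ is one linear program. Step 3 amounts to minimizing and maximizing each coordinate over $Q$.

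**Theorem 5.1** *For the supremum norm, the rule $\Phi^*$ requires at most $2n+1$ linear programs, is efficient, and satisfies*

$$
\beta_{\Phi^*}(\bar p)\le2\inf_\Phi\beta_\Phi(\bar p)\quad\text{for every }\bar p\in\mathcal U.
$$

*Already for $n=2$ and $m=3$, no efficient rule has this property with a factor smaller than $2$.*

*Proof* Efficiency is Theorem 3.1, and the last assertion follows from Example 4.1. By Theorems 4.1 and 4.3, it remains to prove that $\beta_{\Phi^*}(\bar p)\le2\lambda$ under (H).

Let $q\to\bar p$ in $\mathcal U$, $\varepsilon\downarrow0$ and $\|p-q\|\le\varepsilon$. All estimates below are uniform in $p$. We claim that every $x\in Q\cup\{\tilde x\}$ is the solution of a program in $\mathcal U$ within $(1+o(1))\varepsilon$ of $p$.

By Lemmas 4.1 and 3.1, $\tilde x$ exists and $\|\tilde x-x(q)\|=O(\sqrt\varepsilon)$. Put $\tau:=\max_t[a_t'\tilde x-b_t]_+$. The inequality $f(\tilde x)\le f(x(q))$ gives

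$$
\tau\le\varepsilon\nu(q)+\sqrt\varepsilon\,c'(x(q)-\tilde x), \tag{17}
$$

so $\tau=O(\varepsilon)$. Since $\tilde x$ minimizes $f$, it solves the program $p_\tau$ obtained from $p$ by adding $\tau$ to every $b_t$. By Lemma 4.1, $p_\tau\in\mathcal U$ and $I(p_\tau)$ contains some $D\in\mathcal K$. Then (12) gives $\|\tilde x-x(q)\|=O(\varepsilon)$, and (17) improves to $\tau\le(\bar\nu+o(1))\varepsilon$.

Apply the correction (7) at $\tilde x$, with $\delta=\tau$, to every row of $p$. In the resulting program $\tilde x$ is feasible, and the set $D$ is active and sharp. This proves the claim for $\tilde x$.

Now let $x\in Q$. Since $D\subset\tilde I$, we have $\|A_D(x-\tilde x)\|_\infty=O(\varepsilon)$, and so $\|x-\tilde x\|=O(\varepsilon)$. The rows outside $\tilde I$ have slack at least $\varepsilon^{1/4}-O(\varepsilon)>0$ at $x$. Make the rows in $\tilde I$ active at $x$ by (7). This is a change of size at most

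$$
\varepsilon\,\frac{1+\|\tilde x\|+\varepsilon^{1/4}}{1+\|x\|}=(1+o(1))\varepsilon,
$$

and $D$ remains sharp. The claim is proved.

By the claim and (12), the set $Q\cup\{\tilde x\}$ lies in the ball of radius $(2\lambda+o(1))\varepsilon$ about $x(q)$. This ball is a box, so it also contains the center of $Q$ when $Q\neq\emptyset$. □

### 5.2 Linear formulas and the optimal value

For $v\in\mathbb R^n$ and a matrix $B$ with $n$ linearly independent columns, linear programming duality gives

$$
N(v,B):=\min\{\|w\|_1\mid B'w=v\}=\max\{v'h\mid\|Bh\|_\infty\le1\}.
$$

By (6), the function $N$ is continuous. Given $(p,\varepsilon)$, compute $\tilde I$ as in $\Phi^*$ and take a solution $w$ of $A_{\tilde I}'w=v$ with least $\|w\|_1$. Put $\psi_v(p,\varepsilon):=w'b_{\tilde I}$, or $\psi_v(p,\varepsilon):=0$ if one of these steps fails.

Let $q\in M_I$ be near $\bar p$, let $\varepsilon$ be small, and let $\|p-q\|\le\varepsilon$. Then $\tilde I=I$ by Lemma 3.1, and

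$$
|\psi_v(p,\varepsilon)-v'x(q)|=|w'(b_I-A_Ix(q))|\le\nu(q)\,N(v,A_I)\,\|p-q\|. \tag{18}
$$

This bound is proportional to the actual perturbation. Here $\varepsilon$ acts only as a tolerance.

**Theorem 5.2** *Let $\bar p\in\mathcal U$.*

*(i) Use the supremum norm, and let $\Phi^\circ$ be the rule whose coordinates are the $\psi_v$ with $v$ running over the standard basis. For each sufficiently small fixed $\varepsilon$, the mapping $\Phi^\circ(\cdot,\varepsilon)$ agrees with $x(\cdot)$ on $M_I$ near $\bar p$, and it is calm at $\bar p$ with modulus $\rho(\bar p)$.*

*(ii) Let the norm be arbitrary. For real-valued rules $\Psi$, define $\alpha_\Psi(\bar p)$ as before, with the optimal value of $q$ in place of $x(q)$. Then*

$$
\min_\Psi\alpha_\Psi(\bar p)=\|\bar x\|+(1+\|\bar x\|)\min\{\|w\|_1\mid\bar A_I'w=-\bar c\}, \tag{19}
$$

*and the minimum is attained by $\Psi(p,\varepsilon):=\psi_c(p,\varepsilon)$, where $c$ is the observed objective vector.*

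*Proof* (i) The maximum of $N(v,A_I)$ over the standard basis is $r_0(A_I)$. So (18) gives the agreement with $x(\cdot)$, on taking $p=q$, and it bounds the modulus by $R=\rho(\bar p)$. For the opposite inequality, apply Lemma 2.2 with $y=s=0$ and a vector $h$ such that $\|\bar A_Ih\|_\infty=\bar\nu$ and $\|h\|=R$.

(ii) The optimal value of $q$ differs from $c'x(q)$ by at most $\|x(q)\|\,\|p-q\|$. Together with (18), this shows that the constant of $\psi_c$ is at most the right-hand side of (19).

For the lower bound, take $h$ with $\|\bar A_Ih\|_\infty\le\bar\nu$ and $\bar c'h=\bar\nu N(\bar c,\bar A_I)$. Take also $u$ with $\|u\|_*=1$ and $u'\bar x=\|\bar x\|$. Apply Lemma 2.2 to $\pm h$ with $y=s=0$, and replace the objective vectors by $\bar c\pm\varepsilon u$. For small $\varepsilon$ this gives two programs in $M_I$, within $(1+o(1))\varepsilon$ of $\bar p$, with solutions $\bar x\pm\varepsilon h$. Their optimal values differ by $2\varepsilon(\bar c'h+\|\bar x\|)$. Any estimate made from the data $\bar p$ misses one of them by at least half this amount. □

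**Remark 5.1** Under the SCQ, lowering every $\bar b_t$, $t\in I$, by a small $\varepsilon$ raises the optimal value by $\varepsilon\max\{\|w\|_1\mid\bar A_I'w=-\bar c,\ w\ge0\}$, by duality. Thus the *largest nonnegative* multiplier enters the error made by solving the perturbed program. By (19), the unavoidable error involves only the *smallest multiplier of arbitrary sign*, and it remains finite when the SCQ fails.
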